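\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Whittle index Q-learning on a single time scale:\\ the critical stepsize ratio and continuous state spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Whittle index Q-learning scheme of Avrachenkov and Borkar converges for finite indexable arms when the ratio of its two stepsizes tends to zero. We prove that the ratio may stay constant provided it is at most $(10H)^{-3}$, where $H-1$ is the largest mean hitting time of the distinguished state. This bound involves neither the rewards, nor the number of states, nor indexability. The exponent is exact: with ratio $(6/H)^3$ the scheme can fail. A constant ratio gives the unmodified scheme the almost sure rate $\sqrt{\log\log n/n}$. The analysis extends to continuous state spaces, where the scheme, run on refining partitions, learns the whole index function on-line at the minimax rate up to a logarithmic factor.
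\end{abstract}

\section{Introduction}

Restless bandits model the sharing of a scarce resource among processes that evolve whether or not they are served. They arise in channel selection, web crawling, queue control and maintenance; see \cite{Gittins,Nino}. Exact optimization is PSPACE-hard \cite{Papa}. The standard substitute is Whittle's policy \cite{Whittle}, which attaches an index to each state of each arm and serves the arms with the largest indices. Under a stability condition it is asymptotically optimal \cite{Weber}.

The index depends on the transition law, which is often unknown. Avrachenkov and Borkar \cite{AB} learn it by coupling two iterations. The first is average reward Q-learning \cite{Abounadi}, with stepsize $a(n)$. The second tunes a subsidy, with stepsize $b(n)$. Their main theorem gives almost sure convergence when the arm is finite and indexable, some state is reachable under every policy, and $b(n)/a(n)\to0$. The last condition is costly: with the stepsizes used in \cite{AB}, the first $n$ subsidy stepsizes add up to only $O(\log\log n)$. Rates of convergence and function approximation are both listed there as open.

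In this work we determine how much separation the two stepsizes need. Let $H$ be one plus the largest mean hitting time of the distinguished state. We prove the following.
\begin{itemize}
\item The unmodified scheme converges whenever the stepsize ratio is at most $(10H)^{-3}$. Indexability is not needed. Each subsidy converges to a point at which the two actions are equally good, and for an indexable arm this is the Whittle index. The theorem of \cite{AB} is the indexable case with ratio zero.
\item For every large even $H$ there is an indexable arm on which the ratio $(6/H)^3$ fails from almost every initial condition. Hence the worst case critical ratio has exact order $H^{-3}$.
\item With $a(n)=A/n$ and $b(n)=B/n$ for suitable $A,B$, the error is $O(\sqrt{\log\log n/n})$ almost surely, without averaging or projection.
\item For arms on $[0,1]^d$ with $\alpha$-H\"older data, a version of the scheme on refining partitions converges under the same ratio condition, with $H$ now a mixing constant. For indexable arms the convergence is uniform in the state. Under a slope condition the rate is $(\log^2n/n)^{\alpha/(2\alpha+d)}$, and no estimator has a better worst case exponent.
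\end{itemize}

The cube has a simple origin. The Q-values relax in time $H^2$, and their equilibrium can move $H$ times as fast as the subsidy. To prove this we extend the asymptotic regularity bound of Baillon and Bruck \cite{BB}, see also \cite{CSV}, to a moving operator. Additive errors in that bound were treated in \cite{BCP}. Here we need an estimate in terms of the speed of the perturbation rather than its size. For a fixed Markov decision process, Kar et al.\ \cite{Kar} combined asymptotic regularity with an error bound to obtain a quadratic relaxation time. The case of a constant subsidy in our Lemma~2 is their argument in continuous time.

Among later works on index learning, \cite{Robledo} treats discounted rewards and a neural variant, and \cite{Mittal} treats constant stepsizes. Xiong and Li \cite{Xiong} bound the mean square error of a neural variant by $O(n^{-2/3})$ plus an approximation error. All of these use two time scales. That a sufficiently small constant ratio can replace a vanishing one is a classical idea from low gain integral control \cite{Desoer}. Stochastic versions \cite{Shen,Chandak} assume that both iterations are contractive or strongly monotone, which need not hold here for either iteration.

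A related line of work studies Q-learning for a single decision process with continuous states \cite{Shah,Zhao,Kara}. Our use of shrinking cells, and the resulting exponent, are familiar from that literature. What permits their use for the coupled scheme is that our ratio does not deteriorate as the cells multiply.

Section 2 recalls the Whittle index and Section 3 gives the algorithm. Section 4 contains the two examples that establish sharpness. Section 5 proves the main theorem.

We write $\|\cdot\|$ for the supremum norm and $\spn(Y)=\sup Y-\inf Y$. The letters $i,j,k,x$ denote states, $u,v$ denote actions, and $z=(i,u)$ denotes a pair. Discrete time starts at $n=1$. The constant $C$ may change from line to line.

\section{Restless bandits and the Whittle index}

There are $N$ arms, of which $M$ are active at each time, $0<M<N$. Whittle's relaxation replaces this constraint by a subsidy $\lambda$ for passivity, which decouples the arms. We therefore consider one arm, with state $X_n\in S$ and action $U_n\in\U=\{0,1\}$, where $0$ means passive. The reward is $r(i,u)$. Given the history $\F_n$ of all states and actions up to time $n$, the law of $X_{n+1}$ is $p(\cdot|X_n,U_n)$. We make one of two assumptions. The first is that of \cite{AB}.

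\medskip
\noindent\textbf{(C0)} $S$ is finite, and some state $i_0$ is reachable from every state under every stationary policy. Let $\tau$ be the largest mean hitting time of $i_0$ over initial states and deterministic stationary policies, and put $H=\tau+1$.

\medskip
\noindent\textbf{(C0$'$)} $S=[0,1]^d$. There are an integer $m_0\ge1$ and $\rho>0$ such that, for every initial state and every control, the conditional law of $X_{n+m_0}$ given $\F_n$ dominates $\rho$ times Lebesgue measure. Put $H=m_0/\rho$. Moreover, for some $K$ and $\alpha\in(0,1]$,
\[
|r(x,u)-r(x',u)|+\|p(\cdot|x,u)-p(\cdot|x',u)\|_{TV}\le K\|x-x'\|^\alpha .
\]

For a bounded measurable $Q$ on $S\times\U$, let $V_Q(j)=\max_vQ(j,v)$, and let $f(Q)$ be the uniform average of $Q$. Define
\begin{align*}
(T_\lambda Q)(i,u)&=r(i,u)+(1-u)\lambda+\int V_Q(j)\,p(dj|i,u),\\
h(Q,\lambda)&=T_\lambda Q-Q-f(Q).
\end{align*}
The normalized dynamic programming equation $h(Q,\lambda)=0$ has a unique solution $Q^*_\lambda$ (Lemma~1), and $\beta_\lambda=f(Q^*_\lambda)$ is the optimal average reward. Put
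\[
D_k(Q)=Q(k,1)-Q(k,0),\qquad g_k(\lambda)=D_k(Q^*_\lambda).
\]
Thus $g_k(\lambda)$ is the advantage of the active mode in state $k$. By Lemma~1, $g_k$ is continuous and $g_k(\lambda)+\lambda$ is bounded, so $g_k$ has a zero. As in the proof of the main theorem of \cite{AB}, indexability is understood to include uniqueness of this zero. That is, the arm is \emph{indexable} if each $g_k$ has exactly one zero $\lambda(k)$, the \emph{Whittle index} of $k$.

An indexable arm \emph{has slope $w>0$} if
\begin{equation}\label{slope}
|g_k(\lambda)|\ge w|\lambda-\lambda(k)|\qquad\text{for all }k,\lambda .
\end{equation}
Every finite indexable arm has a positive slope. Indeed, at each $\lambda$ the continuous function $g_k$ agrees with one of finitely many affine functions, one for each deterministic policy, and $g_k(\lambda)+\lambda$ is bounded.

\section{Q-learning of the index}

For each reference state $k$ the scheme keeps a function $Q_n=Q_n(\cdot,\cdot;k)$ and a subsidy $\lambda_n=\lambda_n(k)$. We usually suppress $k$. For $z=(i,u)$,
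\begin{align}
Q_{n+1}(z)&=Q_n(z)+a_n(z)\big(r(X_n,u)+(1-u)\lambda_n+V_{Q_n}(X_{n+1})-f(Q_n)-Q_n(z)\big),\label{Qup}\\
\lambda_{n+1}&=\lambda_n+b(n)D_k(Q_n).\label{lup}
\end{align}
We now specify the steps $a_n(z)$, together with a clock $t_n$ that measures the progress of (\ref{Qup}).

\emph{Finite arms.} Let $\nu(z,n)$ count the visits to $z$ up to time $n$, and put
\[
a_n(z)=a(\nu(z,n))\,I\{(X_n,U_n)=z\},\qquad t_n=\frac1{2|S|}\sum_z\sum_{l<n}a_l(z).
\]
This is exactly the algorithm of \cite{AB}. The initial values are arbitrary. We also allow its synchronous version. There $a_n(z)=a(n)$ and $\nu(z,n)=n$ for all $z$, and $(X_n,X_{n+1})$ in (\ref{Qup}) is replaced by $i$ and a fresh sample from $p(\cdot|z)$.

\emph{Arms on the cube.} At time $n$, partition $S$ into dyadic cubes of side $\delta_n$, where $\delta_n$ is nonincreasing and
\[
\delta_n\asymp(\log^2n/n)^{1/(2\alpha+d)}.
\]
Fix $A>0$ and put $t_n=A\log n$. The pair $z=(x,u)$ is \emph{updated} at time $n$ if $u=U_n$ and $x$ lies in the current cell of $X_n$. Let $\sigma_n(z)$ be one plus the last time before $n$ at which $z$ was updated, or $1$ if there is none. Put
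\[
a_n(z)=(t_{n+1}-t_{\sigma_n(z)})\,I\{z\text{ is updated at time }n\}.
\]
So a step equals the clock time elapsed since the previous update, in the spirit of the real time scaling in \cite[Ch.~12]{KY}. The initial values are zero. Since the partitions are nested, $Q_n(x,u;k)$ and $\lambda_n(k)$ are constant on current cells in both $x$ and $k$. The algorithm is therefore tabular, and a cell that splits passes its entries to its children.

\emph{The stepsize ratio.} We say that the ratio is at most $\kappa$ if, almost surely,
\begin{equation}\label{ratio}
\sum_{l=n}^{m-1}b(l)\le\kappa\,(t_m-t_n)+o(1)\quad\text{as }n\to\infty,
\end{equation}
uniformly over $m\ge n$ with $t_m-t_n$ bounded. For synchronous updates this holds if $b(n)\le\kappa a(n)$. On the cube it holds if $b(n)\le\kappa A/n$. For finite asynchronous updates, Lemma~4 shows that $b(n)=o(a(n))$ gives $\kappa=0$, and that $a(n)=A/n$, $b(n)=B/n$ gives $\kappa=B/A$.

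In all cases we can rewrite (\ref{Qup}) as
\begin{equation}\label{pert}
Q_{n+1}(z)=Q_n(z)+a_n(z)\,h(Q_n,\lambda_n)(z)+\xi_n(z),
\end{equation}
where
\[
\xi_n(z)=a_n(z)\Big(r(X_n,u)-r(z)+V_{Q_n}(X_{n+1})-\int V_{Q_n}(j)\,p(dj|z)\Big).
\]

\section{Examples}

The two examples show that the exponents in Theorem~1 cannot be improved. They use Lemmas 1 and 3, whose proofs do not depend on this section.

\subsection{Example with cyclic dynamics}

Take a cycle $0\to1\to\dots\to2q-1\to0$, followed deterministically under both actions. For $j<q$ let $r(j,0)=1$ and $r(j,1)=0$. For $j\ge q$ let $r(j,0)=0$ and $r(j,1)=1$. Add a state $k$ with zero rewards, which moves to $0$ when passive and to $q$ when active. For $q\ge2$, (C0) holds with $i_0=0$ and $H=2q$.

On the cycle, $g_j(\lambda)=r(j,1)-r(j,0)-\lambda$. The best one-step rewards on its two halves are $\max(1+\lambda,0)$ and $\max(\lambda,1)$. Their difference is $[\lambda]$, the projection of $\lambda$ on $[-1,1]$. The optimal values of states $0$ and $q$ thus differ by $q[\lambda]/2$, and
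\[
g_k(\lambda)=-\lambda-\tfrac q2[\lambda].
\]
The arm is indexable with slope $1$, and $\lambda(k)=0$.

\medskip
\noindent\textbf{Proposition 1} Run the synchronous scheme with $a(n)=1/(n+4)$ and $b(n)=\kappa a(n)$, where $\kappa=(6/H)^3$. For all large $q$ and Lebesgue almost every initial condition, $\lambda_n(k)$ does not converge to $\lambda(k)$.

\medskip
\noindent\textbf{Proof} The recursion is deterministic. Suppose that $\lambda_n\to0$. Then $Q_n$ satisfies (\ref{pert}) with the subsidy held at $0$ and with $\xi_n(i,u)=a(n)(1-u)\lambda_n$. Lemma~3, applied with $b\equiv0$, gives $Q_n\to Q_0^*$. So eventually the maximizing action at each $j$ on the cycle is the action $u_j$ with reward $1$.

Put $\Delta_j=Q(j,u_j)-Q(j+q,u_{j+q})$ for $0\le j<q$, and $\Delta_q=-\Delta_0$. Let $\mathbf v_n$ be the value of $(\Delta_0,\dots,\Delta_{q-1},D_k,\lambda)$ at time $n$. Then $\mathbf v_n\to0$, and eventually $\mathbf v_{n+1}=(I+a(n)\mathbf M)\mathbf v_n$, where $\mathbf M$ is the matrix of the linear system
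\[
\dot\Delta_j=\lambda+\Delta_{j+1}-\Delta_j,\qquad \dot D_k=-\lambda-\Delta_0-D_k,\qquad \dot\lambda=\kappa D_k .
\]
Look for a solution proportional to $e^{st}$ with $s\ne0$. The first $q$ equations say that $\Delta_{j+1}-\lambda/s=(1+s)(\Delta_j-\lambda/s)$. They are solved by
\[
\Delta_0=\frac\lambda s\cdot\frac{(1+s)^q-1}{(1+s)^q+1}.
\]
Substituting in the last two equations, we find that every nonzero root of
\[
F(s)=(s^2+\kappa)(1+s)\big(1+(1+s)^q\big)-2\kappa
\]
is an eigenvalue of $\mathbf M$. Here $\kappa=27/q^3$. Set $s=e^{\mathrm i\pi/q}-1+\zeta/q^2$. Uniformly for bounded complex $\zeta$,
\[
s^2+\kappa=-\pi^2q^{-2}+O(q^{-3}),\qquad 1+(1+s)^q=-\zeta q^{-1}+O(q^{-2}).
\]
Hence $q^3F(s)\to\pi^2\zeta-54$. By Hurwitz's theorem there is a root $s$ with
\[
q^2\operatorname{Re}s\to54/\pi^2-\pi^2/2>0 .
\]

Let $\mathbf w$ be a left eigenvector for this root. Since $|1+a(n)s|\ge1$, the sequence $|\mathbf w\mathbf v_n|$ is eventually nondecreasing. It tends to zero, so $\mathbf w\mathbf v_n=0$ for some $n$. This places $(Q_n,\lambda_n)$ in a fixed proper subspace. Each step of the full recursion is the identity plus a map with Lipschitz constant at most $4/5$, and so is bi-Lipschitz. The initial conditions that ever reach the subspace therefore form a null set. \hfill$\Box$

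\subsection{Example with a continuous state}

We use the standard two point method \cite{Tsybakov}. Let $S=[0,1]^d$, with centre $x^*$, and let $r(x,u)=x_1$. The next state is uniform under the passive action. Under the active action it has density $y\mapsto1+\theta(x)\sgn(y_1-\frac12)$. We compare the two arms
\[
\theta\equiv0\qquad\text{and}\qquad\theta(x)=\tfrac12\big(\delta-\|x-x^*\|\big)_+^\alpha,\quad\text{where }\delta=\tfrac12n^{-1/(2\alpha+d)}.
\]

\noindent\textbf{Proposition 2} Both arms satisfy (C0$'$) with $m_0=1$, $\rho=1/2$, $K=2$, and are indexable with slope $1/2$. Under any control rule, any estimator of $\lambda(x^*)$ based on $n$ transitions errs by at least $\delta^\alpha/20$, with probability at least $1/4$, on one of the two arms.

\medskip
\noindent\textbf{Proof} The densities are at least $1/2$ and the H\"older bound is immediate. Put
\[
J(\lambda)=\int\sgn(y_1-\tfrac12)V_{Q^*_\lambda}(y)\,dy,
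\]
so that $g_x(\lambda)=\theta(x)J(\lambda)-\lambda$. The integral of a function against $\sgn(y_1-\frac12)$ is at most half its span in absolute value. By Lemma~1(b) with $H=2$, $J$ is $1$-Lipschitz. As $\theta\le1/2$, this proves indexability with slope $1/2$.

Up to a constant, $V_{Q^*_\lambda}(y)=y_1+\max(\lambda,\theta(y)J(\lambda))$. Hence $|J-\frac14|\le|J|/4$, and so $J\ge1/5$. The index of $x^*$ is thus $0$ for the first arm and at least $\delta^\alpha/10$ for the second.

Under the first arm every state after the initial one is uniform. A transition from $x$ contributes at most $-\frac12\log(1-\theta(x)^2)\le\theta(x)^2$ to the relative entropy of the first law of the data with respect to the second. The total is at most $\frac14\delta^{2\alpha}(1+n(2\delta)^d)\le\frac12$. By Pinsker's inequality, the probabilities of any event under the two laws differ by at most $1/2$. The two error probabilities therefore add up to at least $1/2$. \hfill$\Box$

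\section{Convergence analysis}

For finite arms we assume (C0) and the sampling conditions of \cite{AB}, collected in (C1). On the cube we assume (C0$'$) and (C1$'$).

\begin{itemize}
\item\textbf{(C1)} The sequence $a(n)>0$ is eventually nonincreasing, and $\mathcal A(n)=\sum_{m\le n}a(m)\to\infty$. For $x\in(0,1)$,
\[
\limsup_n\frac{a(\lfloor xn\rfloor)}{a(n)}<\infty,\qquad\frac{\mathcal A(\lfloor xn\rfloor)}{\mathcal A(n)}\to1 .
\]
Almost surely $\liminf_n\nu(z,n)/n>0$ for every $z$. For $x>0$, put
\[
N(n,x)=\min\Big\{m\ge n:\sum_{l=n}^ma(l)\ge x\Big\},\qquad I_z(n)=\sum_{l=\nu(z,n)}^{\nu(z,N(n,x))}a(l).
\]
Then $I_z(n)/I_{z'}(n)$ converges almost surely for all $z,z'$.

\item\textbf{(C1$'$)} For some $\epsilon_0>0$, $P(U_n=u\,|\,\F_{n-1},X_n)\ge\epsilon_0$ for all $n,u$.
\end{itemize}
Condition (C1$'$) holds in closed loop for the $\epsilon$-greedy index policy of \cite{AB}, with $\epsilon_0=\epsilon\min(M,N-M)/N$.

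Lemma~1 collects the properties of the equilibrium. Lemma~2 bounds the lag of the Q-learning o.d.e.\ behind a moving subsidy. Lemma~3 deduces that $D_k(Q_n)$ approximates $g_k(\lambda_n)$ with \emph{relative} error $1/2$, up to a vanishing term. This suffices to move the subsidy in the right direction, however flat $g_k$ may be. These three lemmas are deterministic, and in them $C$ depends only on $H$ and $\|r\|$. Lemmas 4 and 5 verify the hypotheses of Lemma~3 in our two settings.

\medskip
\noindent\textbf{Lemma 1} Under (C0) or (C0$'$), the equation $h(Q,\lambda)=0$ has a unique solution $Q^*_\lambda$, and:
\begin{itemize}
\item[(a)] $\spn(Q-Q^*_\lambda)\le H\spn(T_\lambda Q-Q)$ for every $Q$;
\item[(b)] $\spn(Q^*_\lambda-Q^*_\mu)\le H|\lambda-\mu|$ and $|\beta_\lambda-\beta_\mu|\le|\lambda-\mu|$, so that $g_k$ is $H$-Lipschitz;
\item[(c)] $|g_k(\lambda)+\lambda|\le H\spn(r)$ and $\|Q^*_\lambda\|\le C(1+|\lambda|)$.
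\end{itemize}

\noindent\textbf{Proof} Let $Y=Q-Q'$. The number $y(j)=V_Q(j)-V_{Q'}(j)$ lies between $Y(j,0)$ and $Y(j,1)$. So $y(j)=\sum_v\pi(v|j)Y(j,v)$ for a randomized stationary policy $\pi$, and
\begin{equation}\label{lin}
T_\lambda Q-T_\lambda Q'=P_\pi Y,
\end{equation}
where $P_\pi$ is the transition operator on pairs under $\pi$. Put $G=Y-P_\pi Y$. We claim that $\spn(Y)\le H\spn(G)$.

Under (C0), the mean hitting time of $i_0$ is at most $\tau$ under $\pi$ too, since its maximum is attained by a deterministic stationary policy \cite{BT}. Let $\bar G(i)=\sum_u\pi(u|i)G(i,u)$. Then $\bar G(i)$ is $y(i)$ minus the expected value of $y$ at the next state. So $\bar G$ has stationary mean zero, and $\min\bar G\le0\le\max\bar G$. Summing $\bar G$ until $i_0$ is hit gives
\[
\tau\min\bar G\le y(i)-y(i_0)\le\tau\max\bar G .
\]
Thus $\spn(Y)\le\spn(G)+\spn(y)\le(1+\tau)\spn(G)$.

Under (C0$'$), any product of $m_0$ operators of the form $P_\pi$ contracts the span by the factor $1-\rho$. From $Y-P_\pi^{m_0}Y=\sum_{l=0}^{m_0-1}P_\pi^lG$ we get $\rho\spn(Y)\le m_0\spn(G)$. This proves the claim.

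There is a $Q$ for which $T_\lambda Q-Q$ is constant. Under (C0) this is the existence theorem for unichain models \cite[Sec.~8.4]{Puterman}. Under (C0$'$) it holds because $T_\lambda^{m_0}$ is a contraction modulo constants. Adding a constant gives a solution of $h(Q,\lambda)=0$. By the claim two solutions differ by a constant, which the equation forces to be zero.

The claim with $Q'=Q^*_\lambda$ is (a). Since $\inf G\le0\le\sup G$, we also get
\[
\inf(T_\lambda Q-Q)\le\beta_\lambda\le\sup(T_\lambda Q-Q).
\]
Apply this and (a) to $Q=Q^*_\mu$, for which $T_\lambda Q-Q=\beta_\mu+(\lambda-\mu)(1-u)$. This gives (b), as $|D_k(Y)|\le\spn(Y)$. Apply them to $Q(i,u)=\lambda(1-u)$, for which $T_\lambda Q-Q=r+\max(\lambda,0)$ and $D_k(Q)=-\lambda$. This gives (c), as $\|Q^*_\lambda\|\le|\beta_\lambda|+\spn(Q^*_\lambda)$. \hfill$\Box$

\medskip
By (\ref{lin}), $T_\lambda$ is nonexpansive in both the norm and the span, and
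\begin{equation}\label{lip}
\|h(Q,\lambda)-h(Q',\mu)\|\le3\|Q-Q'\|+|\lambda-\mu|.
\end{equation}
We measure the lag by
\[
e(Q,\lambda)=\spn(Q-Q^*_\lambda),\qquad c(Q,\lambda)=|f(Q)-\beta_\lambda|.
\]
Note that $\|Q-Q^*_\lambda\|\le e+c$ and $|D_k(Q)-g_k(\lambda)|\le e$.

\medskip
\noindent\textbf{Lemma 2} Let $\mu_t$ be $L$-Lipschitz in $t\ge0$, and let $\dot q_t=h(q_t,\mu_t)$. Write $e_t,c_t$ for the values of $e,c$ at $(q_t,\mu_t)$. Then for $t>0$,
\begin{align}
e_t&\le e_0+HLt,\label{f1}\\
c_t&\le\exp(-t)c_0+e_0+HLt+L,\label{f2}\\
e_t&\le\frac{2H}{\sqrt t}(e_0+HLt)+HLt.\label{f3}
\end{align}

\noindent\textbf{Proof} Put $N_t=T_{\mu_t}q_t$. Modulo constants, $q_{t+s}=(1-s)q_t+sN_t+o(s)$ as $s\downarrow0$. Hence $\spn(q_{t+s}-Q^*_{\mu_t})\le e_t+o(s)$. By Lemma~1(b), the upper right derivative of $e_t$ is at most $HL$, which gives (\ref{f1}). Next, $\frac d{dt}f(q_t)=f(N_t-q_t)-f(q_t)$, and $|f(N_t-q_t)-\beta_{\mu_t}|\le e_t$ by (\ref{lin}). As $\beta_{\mu_t}$ is $L$-Lipschitz, (\ref{f2}) follows.

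For (\ref{f3}), fix a horizon $\bar t$ and let $R=2(e_0+HL\bar t)$. For $0\le s\le t\le\bar t$ put
\[
\phi(t,s)=\spn(q_t-q_s),\qquad\chi(t,s)=\spn(N_t-q_s).
\]
We have $\chi(t,0)\le e_t+HLt+e_0\le R$ and $\spn(N_t-N_s)\le\phi(t,s)+L(t-s)$. Variation of constants, on $[s,t]$ and on $[0,s]$ respectively, gives
\begin{align}
\phi(t,s)&\le\int_s^t\exp(t'-t)\,\chi(t',s)\,dt',\label{i1}\\
\chi(t,s)&\le\exp(-s)R+\int_0^s\exp(s'-s)\big(\phi(t,s')+L(t-s')\big)\,ds'.\label{i2}
\end{align}
Let $\Pi,\Pi'$ be independent Poisson processes of rate one. With $\sgn0=0$, define
\begin{align*}
\bar\phi(t,s)&=R\,E[\sgn(\Pi_t-\Pi'_s)]+Ls(t-s),\\
\bar\chi(t,s)&=R\,E[\sgn(\Pi_t+1-\Pi'_s)]+Ls(t-s+1).
\end{align*}
Then $\bar\phi(s,s)=0$ and $\bar\chi(t,0)=R$. The identity $(1+\partial_t)E[F(\Pi_t)]=E[F(\Pi_t+1)]$, valid for bounded $F$, yields
\[
(1+\partial_t)\bar\phi=\bar\chi,\qquad(1+\partial_s)\bar\chi=\bar\phi+L(t-s)+L .
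\]
So $(\bar\phi,\bar\chi)$ satisfies (\ref{i1}) with equality and (\ref{i2}) with the inequality reversed. Let $\Gamma=\sup(\chi-\bar\chi)_+$. Subtracting gives first $\phi-\bar\phi\le\Gamma$, and then $\Gamma\le(1-\exp(-\bar t))\Gamma$. Hence $\chi\le\bar\chi$.

The variable $Z=\Pi_t-\Pi'_t$ is symmetric. By Fourier inversion and the bound $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$,
\[
E[\sgn(Z+1)]=P(Z\in\{0,1\})\le\frac1\pi\int_{-\pi}^\pi\exp\big(-2t(1-\cos\theta)\big)\,d\theta\le\frac{\sqrt\pi}{2\sqrt t}\le\frac1{\sqrt t}.
\]
Thus $\spn(N_t-q_t)=\chi(t,t)\le R/\sqrt t+Lt$. Take $t=\bar t$ and apply Lemma~1(a). \hfill$\Box$

\medskip
We now pass to the iterates. Put
\[
\kappa_0=(10H)^{-3},\qquad\Theta=64H^2,\qquad W(n)=\{m\ge n:t_m\le t_n+\Theta+1\}.
\]
We shall need $t_n\to\infty$, together with sequences $\gamma_n,\eta_n\to0$ such that the following hold for all large $n$, all $l\le m$ in $W(n)$, and all $z$ and $k$:
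\begin{align}
&t_{l+1}-t_l\le\gamma_n,\qquad\Big|\sum_{j=l}^{m-1}a_j(z)-(t_m-t_l)\Big|\le\gamma_n,\label{P1}\\
&\sum_{j=l}^{m-1}b(j)\le\kappa_0(t_m-t_l)+\gamma_n,\label{P2}\\
&\Big\|\sum_{j=n}^{m-1}\xi_j\Big\|\le\eta_n\max_{j\in W(n)}\big(1+\|Q_j\|+|\lambda_j|\big).\label{P3}
\end{align}
For large $m$, let $m'$ be the last index with $t_{m'}\le t_m-\Theta$. Then $m\in W(m')$, $m'<m$ and $m'\to\infty$.

\medskip
\noindent\textbf{Lemma 3} Let $(Q_n,\lambda_n)$ satisfy (\ref{lup}), (\ref{pert}) and (\ref{P1})--(\ref{P3}), with nonnegative stepsizes. There is a sequence $\psi_n\to0$, independent of $k$, such that
\begin{equation}\label{track}
e(Q_n,\lambda_n)+\tfrac1{20}c(Q_n,\lambda_n)\le\tfrac12|g_k(\lambda_n)|+\psi_n .
\end{equation}
Moreover, $\psi_n=O(\omega_n)$ whenever $\omega_n>0$, $\eta_n=O(\omega_n)$ and $\limsup_m\omega_{m'}/\omega_m<2$.

\medskip
\noindent\textbf{Proof} Write $e_n,c_n,g_n$ for the values of $e,c,g_k$ at $(Q_n,\lambda_n)$. Put $y_n=e_n+c_n/20$ and $s_n=y_n+|g_n|$. Fix a large $n$ and let
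\[
\bar s=\max_{W(n)}s_l,\qquad\bar D=\max_{W(n)}|D_k(Q_l)|\le\bar s,\qquad L=\kappa_0\bar D .
\]

1.\ \emph{Comparison with the o.d.e.} By (\ref{P2}), $|\lambda_m-\lambda_l|\le L|t_m-t_l|+\gamma_n\bar D$ on $W(n)$. Hence
\[
\mu_t=\min_{l\in W(n)}\big(\lambda_l+L|t-t_l|\big)
\]
is $L$-Lipschitz and satisfies $|\mu_{t_l}-\lambda_l|\le\gamma_n\bar D$. Let $\dot q_t=h(q_t,\mu_t)$ with $q_{t_n}=Q_n$. By (\ref{lip})--(\ref{f2}), on $[t_n,t_n+\Theta+1]$ the function $\dot q_t$ is bounded by $C\bar s$ and is $C\bar s$-Lipschitz. For $m\in W(n)$, with sums over $n\le l<m$,
\begin{align*}
(Q_m-q_{t_m})(z)={}&\sum a_l(z)\big(h(Q_l,\lambda_l)-\dot q_{t_l}\big)(z)+\sum\big(a_l(z)-(t_{l+1}-t_l)\big)\dot q_{t_l}(z)\\
&+\sum\int_{t_l}^{t_{l+1}}(\dot q_{t_l}-\dot q_t)(z)\,dt+\sum\xi_l(z).
\end{align*}
The second sum is at most $C\gamma_n\bar s$ in absolute value, by (\ref{P1}) and summation by parts. The same bound holds for the third. By Lemma~1(c), $\|Q_l\|+|\lambda_l|\le C(1+s_l)$, so (\ref{P3}) bounds the fourth by $C\eta_n(1+\bar s)$. Using (\ref{lip}) in the first sum, we see that $E_m=\|Q_m-q_{t_m}\|$ satisfies
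\[
E_m\le F_0+3\sup_z\sum a_l(z)E_l,\qquad F_0=C\big(\gamma_n\bar s+\eta_n(1+\bar s)\big).
\]
Summation by parts also gives $\sum a_l(z)\exp(12t_l)\le(\frac1{12}+\gamma_n)\exp(12t_m)$. Once $\gamma_n\le\frac1{12}$, induction on $m$ yields $E_m\le2F_0\exp(12(t_m-t_n))\le CF_0$.

2.\ \emph{Bounds within the window.} Put $\Lambda=HL(\Theta+1)$. Since $H\ge1$, we have $\Lambda\le0.065\,\bar D$. Step 1 and Lemmas 1 and 2 give, for $m\in W(n)$ and a suitable $F=CF_0$,
\[
|g_m-g_n|\le\Lambda+F,\qquad e_m\le e_n+\Lambda+F,\qquad c_m\le\exp(t_n-t_m)c_n+e_n+2\Lambda+F .
\]
The first two bounds imply $\bar D\le s_n+2\Lambda+2F$, and hence
\[
\Lambda\le0.075\,s_n+F .
\]
The three bounds now imply $\bar s\le C(s_n+F)$. Since $\gamma_n,\eta_n\to0$, the terms of $F$ containing $\bar s$ can be absorbed, and $\bar s\le C(s_n+\eta_n)$. Therefore, for all large $n$ and uniformly in $k$,
\[
4F\le0.06\,s_n+C\eta_n .
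\]

3.\ \emph{Contraction across the window.} Suppose also that $t_m-t_n\ge\Theta$. Then (\ref{f3}) gives $e_m\le\frac14e_n+\frac54\Lambda+F$. Combining this with step 2,
\begin{align*}
y_m-\tfrac12|g_m|&\le\tfrac14y_n-\tfrac12|g_n|+0.05\,e_n+1.85\,\Lambda+2F\\
&\le\tfrac14y_n-\tfrac12|g_n|+0.19\,s_n+4F\\
&\le\tfrac12\big(y_n-\tfrac12|g_n|\big)+C\eta_n .
\end{align*}
Let $\psi_n=\sup_k(y_n-\frac12|g_n|)_+$. It is finite because there are finitely many distinct iterates at time $n$. We have shown that
\[
\psi_m\le\tfrac12\psi_{m'}+C\eta_{m'}
\]
for all large $m$. By induction $\psi_m$ is bounded, and taking the upper limit gives $\psi_m\to0$. For the last assertion, divide by $\omega_m$. This gives $\psi_m/\omega_m\le\theta\,\psi_{m'}/\omega_{m'}+O(1)$ with $\theta<1$, so $\psi_m/\omega_m$ is bounded. \hfill$\Box$

\medskip
The equalization of local clocks in the next lemma goes back to Borkar \cite{Borkar}.

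\medskip
\noindent\textbf{Lemma 4} Under (C0) and (C1), almost surely $t_n\to\infty$, and (\ref{P1}) and (\ref{P3}) hold with $\eta_n=O(t_n^{-2})$. If $b(n)=o(a(n))$, then (\ref{ratio}) holds with $\kappa=0$. If $a(n)=A/n$, then $\eta_n=O(\sqrt{\log\log n/n})$, and $t_m-t_n=A\log(m/n)+o(1)$ for bounded $t_m-t_n$.

\medskip
\noindent\textbf{Proof} By (C1), $\mathcal A(2n)/\mathcal A(n)\to1$. So $\mathcal A(n)=n^{o(1)}$, and by monotonicity $a(n)\le n^{-1+o(1)}$. Also $a(n)\le a(\nu(z,n))\le K_1a(n)$ for large $n$, with a finite random $K_1$. Hence $t_{n+1}-t_n$ tends to zero and is eventually at least $a(n)/(2|S|)$. This gives $t_n\to\infty$ and the assertion about $b(n)=o(a(n))$.

Let $t_n(z)=\sum_{l<n}a_l(z)=\mathcal A(\nu(z,n-1))$ be the local clock of $z$. By (C1), $t_n(z)/t_n(z')\to1$. Fix $x>0$. Over the block from $n$ to $N(n,x)$, the clock of $z$ advances by $I_z(n)+o(1)\le K_1x+o(1)$, and the sum of all the clocks advances by at least $x-o(1)$. All the ratios $I_z(n)/I_{z'}(n)$ converge, so each $I_z(n)$ is bounded away from zero. The Stolz--Ces\`aro theorem along consecutive blocks shows that every limit equals $1$. Thus all clocks advance equally over a block, up to $o(1)$.

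An interval in $W(n)$ consists of a bounded number of blocks and a remainder on which each clock advances by at most $K_1x+o(1)$. Letting $x\downarrow0$ proves (\ref{P1}). If $a(n)=A/n$, then
\[
t_m(z)-t_n(z)=A\log\frac{\nu(z,m-1)}{\nu(z,n-1)}+o(1).
\]
The number $(m-1)/(n-1)$ lies between the smallest and the largest of these ratios. Hence $t_m-t_n=A\log(m/n)+o(1)$.

For the noise, write $\xi_l(z)=\sum_j\zeta_l(z,j)V_{Q_l}(j)$, with martingale differences
\[
\zeta_l(z,j)=a_l(z)\big(I\{X_{l+1}=j\}-p(j|z)\big).
\]
By (\ref{Qup}) and (\ref{P1}), the total variation of $V_{Q_l}(j)$ over $W(n)$ is at most $C\max_{W(n)}(1+\|Q_l\|+|\lambda_l|)$. Summation by parts gives (\ref{P3}) with
\[
\eta_n=C|S|\max_{z,j}\sup_{m\ge n}\Big|\sum_{l=n}^m\zeta_l(z,j)\Big| .
\]
The series $\sum_ll^{1/3}\zeta_l(z,j)$ has summable conditional variances, so it converges almost surely. Abel summation gives $\eta_n=o(n^{-1/3})$. This is $O(t_n^{-2})$ because $t_n\le\mathcal A(n)$.

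If $a(n)=A/n$, then $la_l(z)$ is almost surely bounded. For each integer $K_2$, the martingale $\sum_{l\le n}l\zeta_l(z,j)I\{la_l(z)\le K_2\}$ has bounded increments. It is therefore $O(\sqrt{n\log\log n})$ almost surely, by the upper half of the law of the iterated logarithm. Taking $K_2$ large and summing by parts gives $\eta_n=O(\sqrt{\log\log n/n})$. \hfill$\Box$

\medskip
\noindent\textbf{Lemma 5} Under (C0$'$) and (C1$'$), there are deterministic sequences $\gamma_n\to0$ and $\eta_n=O(\delta_n^\alpha)$ such that (\ref{P1}) and (\ref{P3}) hold for all $n\ge n_0$ with probability $1-O(1/n_0)$.

\medskip
\noindent\textbf{Proof} Here $W(n)$ is deterministic and is contained in $[n,Cn]$. The partition at its end has $O(n)$ cells.

In any $m_0$ consecutive steps, a given cell of side $\delta_n$ is visited with a given action with conditional probability at least $\epsilon_0\rho\delta_n^d$. Take $K_3$ large and apply a union bound over cells and actions. With probability $1-O(n^{-2})$, every pair is updated during the $\lceil K_3\delta_n^{-d}\log n\rceil=o(n)$ steps preceding $n$. If this holds for all $n\ge n_0$, with $n_0$ large, then
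\[
t_{l+1}-t_{\sigma_l(z)}\le\gamma_n:=\frac{C\log n}{n\delta_n^d}\asymp\frac{\delta_n^{2\alpha}}{\log n}\qquad\text{for }n\ge n_0,\ l\in W(n).
\]
Since $\sum_{j<m}a_j(z)=t_{\sigma_m(z)}$, this gives (\ref{P1}). It also gives $a_l(z)\le\gamma_n$ on $W(n)$.

Let $M_l=V_{Q_l}(X_{l+1})-E[V_{Q_l}(X_{l+1})|\F_l]$. By the H\"older condition,
\[
|\xi_l(z)-a_l(z)M_l|\le Ca_l(z)\delta_n^\alpha(1+\|Q_l\|)\qquad(l\ge n).
\]
It remains to bound the sums of $a_l(z)M_l$. Put $G_l=1+\max_{n\le j\le l}\|Q_j\|$ and $\tilde a_l=a_l(z)I\{a_l(z)\le\gamma_n\}$. Both are $\F_l$-measurable. The martingale $\sum_{l=n}^{m-1}\tilde a_lM_l/G_l$, $m\in W(n)$, has increments bounded by $2\tilde a_l$. The $\tilde a_l$ are lengths of disjoint subintervals of $[t_n-\gamma_n,t_n+\Theta+1]$, so $\sum\tilde a_l^2\le\gamma_n(\Theta+2)$ for large $n$. By the maximal Azuma--Hoeffding inequality with predictable bounds, the martingale exceeds $x$ in absolute value with probability at most
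\[
2\exp\big(-x^2/(8\gamma_n(\Theta+2))\big).
\]
For $x=K_4\delta_n^\alpha$ with $K_4$ large, this is $O(n^{-4})$. As $z$ and $k$ vary there are only $O(n^2)$ distinct martingales, so all of them are bounded by $x$ with probability $1-O(n^{-2})$. Since $G_l$ is nondecreasing, summation by parts then gives $|\sum\tilde a_lM_l|\le2x\max_{W(n)}G_l$. Summing the exceptional probabilities over $n\ge n_0$ proves (\ref{P3}). \hfill$\Box$

\medskip
We can now prove the main theorem.

\medskip
\noindent\textbf{Theorem 1} Assume either (C0) and (C1), or (C0$'$) and (C1$'$). Let $b(n)\ge0$ and $\sum_nb(n)=\infty$, and let the stepsize ratio be at most $(10H)^{-3}$ in the sense of (\ref{ratio}). Then the following hold almost surely.
\begin{itemize}
\item[(i)] For every $k$, $\lambda_n(k)$ converges to a zero $\lambda_\infty(k)$ of $g_k$, and $\|Q_n(\cdot,\cdot;k)-Q^*_{\lambda_\infty(k)}\|\to0$.
\item[(ii)] If the arm is indexable, then $\sup_k|\lambda_n(k)-\lambda(k)|\to0$.
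\item[(iii)] Suppose that the arm is indexable with slope $w$. Take $b(n)=B/n$ and, for a finite arm, $a(n)=A/n$. If $B\ge2/w$ and $A\ge(10H)^3B$, then
\[
\sup_k|\lambda_n(k)-\lambda(k)|=
\begin{cases}
O\big(\sqrt{\log\log n/n}\,\big)&\text{for finite }S,\\[2pt]
O\big((\log^2n/n)^{\alpha/(2\alpha+d)}\big)&\text{for }S=[0,1]^d.
\end{cases}
\]
\end{itemize}

\noindent\textbf{Proof} The ratio condition gives (\ref{P2}). By Lemma~4 or 5, Lemma~3 applies almost surely. Writing $D_n=D_k(Q_n)$ and $g_n=g_k(\lambda_n)$, we obtain
\begin{equation}\label{rel}
|D_n-g_n|\le\tfrac12|g_n|+\psi_n .
\end{equation}
In both settings $\eta_n=O(t_n^{-2})$, so $\psi_n=O(t_n^{-2})$. By (\ref{P1}) and (\ref{P2}), $b(n)\to0$ and $\sum_nb(n)\psi_n<\infty$. Take $n$ so large that $2Hb(n)\le1$.

(i) Let $\Phi(\lambda)=-\int_0^\lambda\sgn g_k(\mu)\,d\mu$. This function is $1$-Lipschitz, and it is bounded below by Lemma~1(c).

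If $|g_n|>4\psi_n$, then by (\ref{rel}) $D_n$ has the sign of $g_n$ and $b(n)|D_n|<|g_n|/H$. Since $g_k$ is $H$-Lipschitz, it keeps its sign between $\lambda_n$ and $\lambda_{n+1}$. So $\Phi$ decreases by exactly $b(n)|D_n|$. If $|g_n|\le4\psi_n$, then $|D_n|\le7\psi_n$. In both cases
\[
\Phi(\lambda_{n+1})-\Phi(\lambda_n)\le-b(n)|D_n|+14\,b(n)\psi_n .
\]
Hence $\sum_nb(n)|D_n|<\infty$, and $\lambda_n$ converges. If $g_k$ did not vanish at the limit, (\ref{rel}) would keep $|D_n|$ bounded away from zero, contradicting $\sum_nb(n)=\infty$. Convergence of $Q_n$ now follows from (\ref{track}) and Lemma~1(b).

(ii) Put $x_n=|\lambda_n-\lambda(k)|$. Now $g_n$ has the sign of $\lambda(k)-\lambda_n$, and $|g_n|\le Hx_n$. By (\ref{rel}), $D_n$ is within $\psi_n$ of $\theta g_n$ for some $\theta\in[\frac12,\frac32]$. Therefore
\begin{equation}\label{scalar}
x_{n+1}\le x_n-\tfrac12b(n)|g_n|+b(n)\psi_n .
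\end{equation}
Fix $\varepsilon>0$ and let $\underline g=\inf\{|g_k(\lambda)|:k\in S,\ |\lambda-\lambda(k)|\ge\varepsilon\}$. On the cube, $g_k(\lambda)$ is jointly continuous, by the dynamic programming equation, the H\"older condition and Lemma~1(b). If $\underline g$ were zero, compactness and Lemma~1(c) would produce a state with two distinct zeros. So $\underline g>0$ in both settings. For large $n$, uniformly in $k$, (\ref{scalar}) gives
\[
x_{n+1}\le\max\{2\varepsilon,\ x_n-\tfrac14b(n)\underline g\}.
\]
Thus $\limsup_n\sup_kx_n\le2\varepsilon$.

(iii) Let $\omega_n$ be the asserted rate. Lemmas 4 and 5 give $\eta_n=O(\omega_n)$. Since $w\le H$, we have $A\ge2000H^2$, and so
\[
\limsup_m\frac m{m'}\le\exp\Big(\frac{\Theta+1}A\Big)<2 .
\]
Hence $\limsup_m\omega_{m'}/\omega_m<2$, and Lemma~3 gives $\psi_n=O(\omega_n)$. By (\ref{slope}), (\ref{scalar}) and $Bw\ge2$,
\[
nx_{n+1}\le(n-1)x_n+B\psi_n .
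\]
Sum this inequality. Since $\sum_{l\le n}\psi_l=O(n\omega_n)$, we get $\sup_kx_n=O(\omega_n)$. \hfill$\Box$

\medskip
On the cube, the bound in (iii) is uniform over arms, so it can be compared with Proposition~2. Indeed, on the event of Lemma~5 the sequences $\gamma_n,\eta_n$ are deterministic, and the iterates up to any fixed time have a deterministic bound. So, with any prescribed probability below one, the bound holds for all $n\ge2$ with a constant that depends only on that probability, the parameters of the algorithm, and $d,\alpha,K,\|r\|,m_0,\rho,\epsilon_0,w$. The rate is therefore minimax up to its logarithmic factor.

\section{Conclusions}

Whittle index Q-learning does not need two time scales. A stepsize ratio of order $H^{-3}$ suffices, with or without indexability, and no larger order suffices for all arms. Because the condition does not involve the number of states, it also yields uniform learning of the index on a continuous state space. Using a constant ratio requires an upper bound on $H$, and the rates require a lower bound on the slope. The constants that our proof gives in the rates are exponential in $H^2$. Polynomial finite time bounds, an adaptive choice of the ratio, and the exact critical constant, which lies between $10^{-3}$ and $216$, are left for future work.

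\end{document}
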